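# ON THE INEQUALITIES OF HOEFFDING AND ROSÉN

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,\dots,X_n$ be drawn without replacement from a population of $N\ge n$ real numbers, and let $Y_1,\dots,Y_n$ be drawn from it by a symmetric procedure, that is, one whose law does not depend on how the population is numbered. Sampling with replacement is one such procedure. Write

$$S_m=X_1+\dots+X_m,\qquad Z_m=Y_1+\dots+Y_m .$$

Hoeffding [3] proved that $E\varphi(S_n)\le E\varphi(Z_n)$ when $\varphi$ is convex and continuous and the $Y$'s are drawn with replacement. Rosén [8] extended this to all symmetric procedures and all convex $\varphi$ (his Theorems 2 and 3). His paper culminates in the following result (his Theorem 4).

THEOREM (Rosén). *If $\varphi$ is convex and monotone and $M$ is a non-empty subset of $\{1,\dots,n\}$, then*

$$E\max_{m\in M}\varphi(S_m)\le E\max_{m\in M}\varphi(Z_m).\tag{1.1}$$

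He conjectured that monotonicity may be dropped for continuous convex $\varphi$.

We give a short proof of (1.1) for every convex $\varphi$, so that these theorems and the conjecture are obtained together. There are two steps. Removing one repetition from a sample cannot increase the average of a supermodular function (Section 3), and the maximum in (1.1) is supermodular (Section 4). Nothing is used beyond the definition of convexity. In particular we dispense with the enlarged sample space, the reduction to $N=n$, the maximum and domination principles, the induction on the size of $M$, and the piecewise linear approximation on which the proof in [8] rests.

For a single sum, short coupling proofs of Hoeffding's inequality were given by Luh and Pippenger [7] and by Ben-Hamou, Peres and Salez [1]. They do not treat maxima. For sampling with replacement, monotone $\varphi$ and $M=\{1,\dots,n\}$, (1.1) follows from the negative association of the $X$'s [4] and Shao's comparison theorem [9]. Christofides and Vaggelatou [2] derive such comparisons from the supermodular order, so the use of supermodularity for one-sided maxima is known. These results compare with independent variables and do not cover general symmetric procedures.

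The two-point exchange in Section 3 is a classical device from rearrangement inequalities; see Lorentz [6]. Karlin [5] compared sampling plans for permutation-symmetric functions satisfying $2f(b,c,\dots)\le f(b,b,\dots)+f(c,c,\dots)$, and our Theorem 1 should be regarded as a variant of his work. What is offered here is the direct route to (1.1), together with the argument of Lemma 4.1, which needs no monotonicity. I know of no earlier proof of the conjecture, but I cite [5] from memory and make no claim of priority over it.

**2. About symmetric procedures and convex functions.** Fix $n\le N$ and a population $\pi=(a_1,\dots,a_N)$. Let $\Omega=\{1,\dots,N\}^n$. For $\omega=(i_1,\dots,i_n)\in\Omega$ and a permutation $u$ of $\{1,\dots,N\}$, put

$$a_\omega=(a_{i_1},\dots,a_{i_n}),\qquad u\omega=(u(i_1),\dots,u(i_n)).$$

DEFINITION 1. A *symmetric procedure* is a probability $P$ on $\Omega$ such that $P(u\omega)=P(\omega)$ for all $u$ and $\omega$.

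Sampling without replacement is the uniform distribution $Q$ on the points of $\Omega$ with distinct entries. Functions may take values in $(-\infty,+\infty]$, with $0\cdot\infty=0$. For a function $f$ on $\mathbb R^n$ we write

$$E_Pf=\sum_\omega P(\omega)f(a_\omega).$$

DEFINITION 2. The function $f$ is *supermodular* if

$$f(x)+f(y)\le f(x\wedge y)+f(x\vee y)\qquad(x,y\in\mathbb R^n),$$

where $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum.

A convex function $\varphi$ on $\mathbb R$ has two properties that we need. On a compact interval it is at most the larger of its values at the ends. Also,

$$\varphi(\alpha)+\varphi(\beta)\le\varphi(p)+\varphi(q)\quad\text{if }\alpha,\beta\in[p,q]\text{ and }\alpha+\beta=p+q.\tag{2.1}$$

Indeed, $\alpha=\theta p+(1-\theta)q$ and $\beta=(1-\theta)p+\theta q$ for some $\theta\in[0,1]$, and (2.1) is the sum of the two convexity inequalities.

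**3. An inequality for supermodular functions.**

THEOREM 1. *If $f$ is supermodular and $P$ is symmetric, then $E_Qf\le E_Pf$.*

PROOF. Average over all permutations $u$ of $\{1,\dots,N\}$:

$$F(\omega)=\frac1{N!}\sum_u f(a_{u\omega}).$$

The symmetry of $P$ gives $E_Pf=\sum_\omega P(\omega)F(\omega)$. It therefore suffices to show that $F(\omega)\ge E_Qf$ for every $\omega$. If the entries of $\omega$ are distinct, equality holds, since $u\omega$ has law $Q$ when $u$ is uniform.

Otherwise some label $r$ is repeated in $\omega$ and, as $n\le N$, some label $t$ is absent. Form $\omega'$ by changing the first $r$ into $t$. Given $u$, let $u'$ be $u$ with its values at $r$ and $t$ interchanged, and put $b=a_{u(r)}$, $c=a_{u(t)}$. At the places where $\omega$ has the label $r$, the following four vectors read as shown, and at all other places they agree:

$$
\begin{aligned}
a_{u\omega}&:\ (b,b,\dots,b), &\qquad a_{u\omega'}&:\ (c,b,\dots,b),\\
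a_{u'\omega}&:\ (c,c,\dots,c), &\qquad a_{u'\omega'}&:\ (b,c,\dots,c).
\end{aligned}
$$

The two on the left are, in some order, the coordinatewise minimum and maximum of the two on the right. Hence

$$f(a_{u\omega'})+f(a_{u'\omega'})\le f(a_{u\omega})+f(a_{u'\omega}).\tag{3.1}$$

Summing over $u$ gives $F(\omega')\le F(\omega)$. Since $\omega'$ has one more distinct entry than $\omega$, repeating this step leads to a point with distinct entries. Thus $F(\omega)\ge E_Qf$. ∎

**4. On maxima of partial sums.** Write $s_m(x)=x_1+\dots+x_m$.

LEMMA 4.1. *If $\varphi$ is convex and $M\subseteq\{1,\dots,n\}$ is non-empty, then $f(x)=\max_{m\in M}\varphi(s_m(x))$ is supermodular.*

PROOF. Let $z=x\wedge y$ and $w=x\vee y$. Choose $i,j\in M$ such that $f(x)=\varphi(\alpha)$ and $f(y)=\varphi(\beta)$, where $\alpha=s_i(x)$ and $\beta=s_j(y)$. We may assume $i\le j$.

Let $A$ be the closed interval with ends $s_i(z),s_j(z)$, and $B$ the one with ends $s_i(w),s_j(w)$. By convexity, $\varphi\le f(z)$ on $A$ and $\varphi\le f(w)$ on $B$. Since $x$ and $y$ lie between $z$ and $w$,

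$$\alpha,\beta\in[\min A,\ \max B].\tag{4.1}$$

Moreover,

$$s_j(z)+s_i(w)\ \le\ \alpha+\beta\ \le\ s_i(z)+s_j(w).$$

Indeed, as $x+y=z+w$, the three members are obtained from $s_i(x+y)$ by adding the sum over $i<\nu\le j$ of $z_\nu$, $y_\nu$ and $w_\nu$, respectively.

The outer members belong to the interval $A+B$, so $\alpha+\beta=p+q$ for some $p\in A$ and $q\in B$. Lower $p$ and raise $q$ by equal amounts until $p=\min A$ or $q=\max B$. By (4.1), either $p\le\alpha,\beta$ or $q\ge\alpha,\beta$. Each of these implies the other, because $p+q=\alpha+\beta$. So (2.1) applies, and

$$f(x)+f(y)=\varphi(\alpha)+\varphi(\beta)\le\varphi(p)+\varphi(q)\le f(z)+f(w).\qquad∎$$

THEOREM 2. *Inequality (1.1) holds for every population of size $N\ge n$, every symmetric procedure, every non-empty $M\subseteq\{1,\dots,n\}$ and every convex $\varphi:\mathbb R\to(-\infty,+\infty]$.*

REMARKS. (1) With $M=\{n_1,\dots,n_k\}$ and $n=n_k$, this is Theorem 4 of [8] together with the conjecture that follows it.

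(2) For any real function $\lambda$, the theorem may be applied to the population $(\lambda(a_1),\dots,\lambda(a_N))$. With $M=\{n\}$ this gives Theorems 2 and 3 of [8]; see also Section 5. A convex function defined only on an interval is covered by setting it equal to $+\infty$ elsewhere.

PROOF. Apply Theorem 1 to the function in Lemma 4.1. ∎

EXAMPLES. (a) Let $\mu$ be the population mean and $\gamma\ge1$. Taking $\lambda(x)=x-\mu$ and $\varphi(x)=|x|^\gamma$, which is not monotone, we obtain

$$E\max_{m\le n}|S_m-m\mu|^\gamma\le E\max_{m\le n}|Z_m-m\mu|^\gamma .$$

(b) The function $\varphi$ cannot be allowed to vary freely with $m$. For $\pi=(0,1)$ and $n=2$, the expectation of $\max(2s_1,s_2)$ is $3/2$ without replacement and $5/4$ with replacement. Thus (1.1) does not follow merely from the convexity of the maximum as a function of the partial sums.

**5. On midpoint convex functions.** In Theorem 3 of [8], convexity may be read in the weaker sense that $\varphi$ is real-valued and $2\varphi(\frac{p+q}2)\le\varphi(p)+\varphi(q)$, with no measurability assumed. The same proof covers this reading.

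Of the function $f$, Theorem 1 uses only (3.1). Take $f=\varphi(s_n)$, let $k$ be the number of occurrences of $r$ in $\omega$, and let $\sigma$ be the sum of the remaining coordinates of $a_{u\omega}$. By midpoint convexity the sequence

$$g(l)=\varphi(\sigma+(k-l)b+lc),\qquad l=0,1,\dots,k,$$

has non-decreasing differences. Hence $g(1)+g(k-1)\le g(0)+g(k)$, which is (3.1).

For Theorem 4 of [8] the two readings coincide. A midpoint convex function satisfies the convexity inequality for dyadic weights. If it is also monotone, the inequality extends to any weight by approximating that weight from the side on which $\varphi$ is larger.

## REFERENCES

[1] BEN-HAMOU, A., PERES, Y. and SALEZ, J. (2018). Weighted sampling without replacement. *Braz. J. Probab. Stat.* **32** 657–669. arXiv:1603.06556.

[2] CHRISTOFIDES, T. C. and VAGGELATOU, E. (2004). A connection between supermodular ordering and positive/negative association. *J. Multivariate Anal.* **88** 138–151.

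[3] HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[4] JOAG-DEV, K. and PROSCHAN, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11** 286–295.

[5] KARLIN, S. (1974). Inequalities for symmetric sampling plans I. *Ann. Statist.* **2** 1065–1094.

[6] LORENTZ, G. G. (1953). An inequality for rearrangements. *Amer. Math. Monthly* **60** 176–179.

[7] LUH, K. and PIPPENGER, N. (2014). Large-deviation bounds for sampling without replacement. *Amer. Math. Monthly* **121** 449–454. See also arXiv:1107.1533.

[8] ROSÉN, B. (1967). On an inequality of Hoeffding. *Ann. Math. Statist.* **38** 382–392.

[9] SHAO, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.* **13** 343–356.
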